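# A note on the recursive realizability of adaptive optimal identifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which exponentially weighted optimal identifiers can be run in fixed memory. The losses satisfy the assumptions of [1]. Both losses and recursions are required to be tame, that is, definable from arithmetic, comparisons and the exponential function. We give an explicit condition on the loss that is necessary and sufficient for a deterministic finite-dimensional recursion to stay within a constant factor of the optimal cost, at all times and for all data. For a loss asymptotic to multiples of $|e|^p$ at zero and $|e|^q$ at infinity, there are only two outcomes. If $p\le q$, every factor $1+\varepsilon$ is achieved, with a state dimension polynomial in the number of parameters. If $p>q$, as for the Huber loss, no finite factor is achieved. The results concern memory in exact real arithmetic, not running time.

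## 1 Introduction

An adaptive estimator can be specified by an update equation or by a cost to be minimized at each time. Recursive least squares (RLS) has both descriptions [2]: a state of fixed dimension delivers the exact minimizer, whatever the data. Bako [1] proved that the minimizers of a much wider class of costs have an input-to-state stability (ISS) property. He left aside the question of whether they can be computed recursively, exactly or approximately.

This note answers the approximate question for all tame losses of that class. Our main result is a necessary and sufficient condition for the existence of a finite-dimensional recursion with bounded suboptimality. No excitation, boundedness or stochastic assumption is placed on the data. The condition involves neither convexity nor smoothness. Least absolute deviations and the nonconvex losses $|e|^p$, $p<1$, can be realized to any accuracy, whereas the Huber and log-cosh losses cannot be realized within any factor.

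Exact realization is very restrictive: in a related setting, it forces the loss to be a polynomial [3]. Luxenberg and Boyd [4] combine a data window with a quadratic model of the older data, and assess the result numerically. Donker van Heel and Shephard [5] observe that no recursion is known for the exponentially weighted median, and resample the stored past instead. In the streaming literature, merge-and-reduce [6] stores a number of points that grows with the horizon. The $\ell_p$ algorithms of [7,8] use a number of words independent of the horizon, but they are randomized, take integer data, and let the word length grow with the horizon. Sparsifiers for general losses [9] have a size that depends on the range of costs to be preserved. The recursions below are deterministic and remain valid forever on arbitrary real data, including closed-loop data.

Only the dimension of the state is bounded here. The updates use exhaustive searches and a data-independent table of exponential size.

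**Notation.** We write $f\asymp g$ if $f\le cg$ and $g\le cf$ for a constant $c$ that may depend on the loss, the forgetting factor and the dimension, but not on time, data or the argument. The vectors $\mathbf e_i$ form the standard basis. $\mathcal K_\infty$ is the set of increasing homeomorphisms of $\mathbb R_+$.

## 2 Estimation setting

The data $(x_t,y_t)\in\mathbb R^n\times\mathbb R$ come from $y_t=x_t^\top\theta^\circ+v_t$, with arbitrary $v_t$. The optimal identifier minimizes
$$V_t(\theta)=\sum_{k=1}^t\lambda^{t-k}\psi(y_k-x_k^\top\theta)+\lambda^t\psi_0(\theta-\hat\theta_0),\qquad 0<\lambda<1. \tag{1}$$
As in [1], each $\ell\in\{\psi,\psi_0\}$ is continuous, nonnegative, and satisfies:

- **A1.** $\ell(x)=0$ if and only if $x=0$.
- **A2.** $\ell(-x)=\ell(x)$.
- **A3.** $\ell(x-y)\ge\alpha\ell(x)-\ell(y)$ for some $\alpha>0$.
- **A4.** $\ell(sx)\ge f(s)\ell(x)$ for all $s>0$, for some $f\in\mathcal K_\infty$.

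In particular $V_t$ is coercive and attains its minimum.

One real number can encode the whole past, so a notion of finite memory must restrict the update map. A set or map is called *tame* if it is first-order definable, with real parameters, in $(\mathbb R,+,\cdot,<,\exp)$. This allows piecewise formulas, real powers, logarithms, matrix inversion and the solution of tame optimization problems. By Wilkie's theorem [10] this structure is o-minimal, which gives three standard facts [11].

- **T1.** A tame function of one variable is $C^2$ and monotone on each of finitely many intervals covering all but finitely many points. Hence it has limits in $[-\infty,\infty]$ at $\pm\infty$.
- **T2.** A tame family of nonempty sets has a tame selection.
- **T3.** A tame family of sets has finite Vapnik–Chervonenkis (VC) dimension.

We assume throughout that $\psi$ and $\psi_0$ are tame.

**Definition 1.** A *recursion* is a system
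$$s_t=F(s_{t-1},x_t,y_t),\qquad \tilde\theta_t=h(s_t),$$
with a finite-dimensional real state, a fixed initial state, and tame maps $F,h$. It is *$\rho$-optimal* if $V_t(\tilde\theta_t)\le\rho\min V_t$ for all $t$ and all data.

The same word is used for systems with other inputs and outputs. Each algorithm below performs, per input, a bounded number of tame operations and of choices covered by T2. It is therefore a recursion. The time $t$ may be kept as a state coordinate.

Put $\Psi(u)=\psi(\exp u)$. By T1, $(\ln\Psi)'$ has a limit $p$ at $-\infty$ and a limit $q$ at $+\infty$. A4 gives $\ln\Psi(u+s)-\ln\Psi(u)\ge\ln f(\exp s)$ for all real $s$, so $0<p,q<\infty$. Define positive continuous functions $L_\pm$ on $\mathbb R_+$ by
$$\psi(e)=\begin{cases}|e|^pL_-(|\ln|e||),&0<|e|\le1,\\ |e|^qL_+(|\ln|e||),&|e|\ge1.\end{cases} \tag{2}$$
The *indices* $\nu_\pm=\lim_{u\to\infty}uL_\pm'(u)/L_\pm(u)$ exist in $[-\infty,\infty]$. When an index is finite, $L_\pm(su)/L_\pm(u)\to s^{\nu_\pm}$ for every $s>0$.

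## 3 General realizability analysis

The analysis is organized around the following condition.

**Definition 2.** The loss $\psi$ is *balanced* if

1. $p\le q$;
2. each of $L_\pm$ is bounded below by a positive constant and above by a polynomial;
3. $L_-\asymp L_+$ in the case $p=q$.

If $L_\pm$ have finite positive limits, the loss is balanced exactly when $p\le q$.

### 3.1 Losses that exclude finite memory

For an unbalanced loss, arbitrarily many samples can each dominate the cost somewhere. This is the phenomenon measured by sensitivity in coreset theory [12].

**Lemma 1.** *Suppose that $\psi$ is not balanced. For all $k\ge1$ and $\sigma\in(0,1)$ there are $w_i>0$ and $u_i,u_i'\in\mathbb R$, $i=1,\dots,k$, with*
$$w_i\Psi(u_i+u_j')\le\sigma\,w_j\Psi(u_j+u_j')\qquad(i\ne j). \tag{3}$$

**Proof.** The property is unchanged when $\Psi(u)$ is replaced by $\Psi(-u)$ or by $\exp(-su)\Psi(u)$. Up to this reflection, one of four cases occurs. In each, $h$ is a large number.

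*Case 1: $p>q$.* For $q<s<p$, the function $\exp(-su)\Psi(u)$ tends to zero at both ends. Use it with $u_i=ih$, $u_j'=-jh$ and $w_i=1$.

*Case 2: $\nu_+$ is infinite.* Let $\phi=\ln L_+$. Then $\phi'\to0$ and $|u\phi'|\to\infty$, so T1 and l'Hôpital's rule give $|u^2\phi''|\to\infty$. Take $u_i=ih$. Take $u_j'=jh$ if $\phi''$ is eventually positive, and $u_j'=(k+1-j)h$ otherwise. For large $h$, all mixed second differences of $\phi(u_i+u_j')$ are at least $2\ln(1/\sigma)$.

Choose the $w_i$ so that, in the matrix $\ln w_i+\phi(u_i+u_j')$, row $i+1$ minus row $i$ equals $\ln\sigma$ in column $i$. This difference is then at most $\ln\sigma$ in columns $j\le i$, and at least $-\ln\sigma$ in columns $j>i$. This gives (3).

*Case 3: $\nu_+$ is finite and $L_+\to0$.* Take $u_i'=u_i$ increasing so fast that the numbers $l_i=L_+(u_i)$ have very small successive ratios. Then $L_+(u_i+u_j')\asymp\min(l_i,l_j)$, and $w_i=l_i^{-1/2}$ works.

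*Case 4: $p=q$, both indices are finite, and $L_+/L_-\to\infty$.* Use $\exp(-pu)\Psi(u)$ with $u_i=-ih$ and $u_j'=(j+\frac12)h$. Up to factors independent of $h$, entry $(i,j)$ equals $L_+(h)$ for $i\le j$ and $L_-(h)$ for $i>j$. Take $w_i=w^i$, choosing first $w$ and then $h$ large. ∎

**Lemma 2.** *If $\psi$ is not balanced, no recursion is $\rho$-optimal for a finite $\rho$, even on data with $\|x_t\|_2\le1$ and $|y_t|\le1$.*

**Proof.** Fix $k$ and apply Lemma 1 with a small $\sigma$. Put $\chi_i=\exp u_i$, $\vartheta_j=\exp u_j'$ and $\beta_j=w_j\psi(\chi_j\vartheta_j)$. Shifting the $u_i$ and $u_j'$ in opposite directions and scaling the weights, we arrange that $\chi_i\le1\le\vartheta_j$ and $\beta_j\le\psi(1)$. We may also assume $w_i=\lambda^{h_i}$ with distinct integers $h_i\ge1$. This rounding costs at most a factor $\lambda^{-k}$ in $\sigma$.

For $S\subset\{1,\dots,k\}$, present the sample $(\chi_i\mathbf e_1,0)$ at time $t-h_i$ for each $i\in S$. All other samples before time $t$ are zero. At time $t$ present the $j$th *probe* $((y/\vartheta_j)\mathbf e_1,y)$, where $y\in(0,1]$ solves $\psi(y)=\sqrt\sigma\beta_j$. Choose $t$ so large that the prior term is at most $\sigma\min_i\beta_i$ at $0$ and at all the points $\vartheta_j\mathbf e_1$. Let $c=f(1/2)$ in A4.

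- If $j\in S$, then $V_t(0)\le2\sqrt\sigma\beta_j$, while $V_t(\theta)\ge c\beta_j$ whenever $\theta_1\ge\vartheta_j/2$.
- If $j\notin S$, then $V_t(\vartheta_j\mathbf e_1)\le k\sigma\beta_j$, while $V_t(\theta)\ge c\sqrt\sigma\beta_j$ whenever $\theta_1<\vartheta_j/2$.

For small $\sigma$, a $\rho$-optimal estimate thus has first coordinate below $\vartheta_j/2$ exactly when $j\in S$. The state $s_{t-1}$ depends on $S$ but not on $j$. Hence the tame family
$$\{(x,y):2x^\top h(F(s,x,y))<y\},$$
indexed by $s$, shatters the $k$ probes. Since $k$ is arbitrary, this contradicts T3. ∎

### 3.2 Summing powers in finite memory

Fix $r\in(0,1]$, so that $|u+u'|^r\le|u|^r+|u'|^r$. In this subsection, $c$ denotes constants depending only on $r$. A finite list $X$ of vectors is identified with the function
$$X(z)=\sum_{a\in X}|a^\top z|^r.$$
Sums of lists are concatenations, and inequalities between lists hold for every $z$.

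The difficulty is that repeated compression of a growing list accumulates errors. For $r=1$ this is the wrapping effect of zonotope computations [13]. We first treat a finite set of inputs. The construction combines the decrement step of Misra and Gries [14] with an upward movement of weight, as in the q-digest [15]. Its proof borrows the ε-net argument [16], Maurey's sampling argument, and the use of minimax in [17].

**Lemma 3.** *Let $b\ge1$ be an integer, $\eta\in(0,1)$, and $A$ the set of nonzero points of $\mathbb Z^d\cap[-2^b,2^b]^d$. There are an integer $m_0\le c(db)^c\eta^{-2}$ and an assignment of levels $0,\dots,d(b+2)$ to the points of $A$ with the following property. Every set of $m_0$ points of equal level has a nonempty subset $Q$ such that*
$$\Big|\sum_a\mu_a|a^\top z|^r-Q(z)\Big|\le\eta\,Q(z)\qquad\forall z \tag{4}$$
*for some weights $\mu_a\ge0$ carried by points of strictly higher level.*

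**Proof.** For each $R\subset A$ we find $R'\subset R$, of size $\lfloor|R|/2\rfloor$, that can carry the weights for every $m_0$-subset of $R$. We then halve repeatedly, starting from $A$. The level of a point is the number of halvings it survives. Put $\Omega=2^{d(b+2)}>|A|$.

*Choice of $Q$.* From the $m_0$ given points, repeatedly remove a basis of maximal volume for the span of the remaining points. These volumes lie in $[1,(\sqrt d\,2^b)^d]$. If $m_0\ge cd^4bs$, some $s$ of the bases have the same span and volumes within a factor $2$. Let $Q$ be their union, $B$ the first of them, and
$$P=\Big\{\sum_{g\in B}\alpha_gg:|\alpha_g|\le1\Big\}.$$
By Cramer's rule, $Q\subset P$, and the vectors of $B$ have coefficients of modulus at most $2$ in each of the $s$ bases. With $M=\max_{a\in P}|a^\top z|$, each basis therefore contains a point with $|a^\top z|\ge M/(2d^2)$. Hence
$$Q(z)\ge|Q|M^r/(2d^3). \tag{5}$$

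*Choice of $R'$.* Let $\mathcal S$ consist of the sets $\{a\in A:|a^\top z|>u\}$. Each is a union of two halfspace traces, so Sauer's lemma gives $|\mathcal S|\le\Omega^{2d+2}$. Let $\mathcal H_k$ consist of the averages of $k$ functions $\pm1_S$, $S\in\mathcal S$. There are at most $\Omega^d$ possible sets $P$.

For $|R|\ge2$, a random $R'$ misses $j$ given points with probability at most $(2/3)^j$. Put $j_0=\lceil cd\ln\Omega\rceil$. A union bound gives an $R'$ with the following property. For all $k$, $P$ and $\phi\in\mathcal H_k$ with $|R\cap P|\ge j_0k$, it meets the $j_0k$ points of $R\cap P$ where $\phi$ is largest, ties being broken by a fixed order.

*Choice of $\mu$.* Take $s\ge j_0$, so that $R'\cap P\ne\emptyset$. Let $\phi$ be a convex combination of the functions $\pm1_S$, and let $\phi^*=\max_{R'\cap P}\phi$. By Hoeffding's inequality, some member of $\mathcal H_k$ is uniformly within $\gamma_k=\sqrt{2\ln(2\Omega)/k}$ of $\phi$. So fewer than $j_0k$ points of $R\cap P$ have $\phi>\phi^*+2\gamma_k$.

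The $j$th largest value of $\phi$ on $R\cap P$ is thus at most $\phi^*+c\sqrt{j_0\ln\Omega/j}$. Consequently the mean of $\phi$ on $Q$ is at most $\phi^*+\gamma$, where $\gamma=c\sqrt{j_0\ln\Omega/s}$.

By the minimax theorem, some probability measure on $R'\cap P$ agrees with the uniform measure on $Q$, within $\gamma$, on every $S\in\mathcal S$. Let $\mu$ be $|Q|$ times this measure. Integration over the level sets of $|a^\top z|^r$ bounds the left side of (4) by $\gamma|Q|M^r$. By (5), it suffices to take $s=\lceil cd^6j_0\eta^{-2}\ln\Omega\rceil$. ∎

A *pool* is a nonnegative weighting of $A$. To *reduce* it, visit the levels in increasing order. While the current level has $m_0$ points of positive weight, take $Q$ and $\mu$ from Lemma 3, and let $w$ be the least weight on $Q$. Subtract $w$ on $Q$ and add $w\mu$. This ends within $|A|$ steps and leaves fewer than $m_0$ points per level.

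The next lemma admits real inputs, at the price of a small error tied to the coordinate axes.

**Lemma 4.** *Let $\eta,\delta\in(0,\frac14]$. There are $m\le c(d\ln(1/\delta))^c\eta^{-2}$ and a recursion of dimension $O(dm)$ that receives vectors of $\mathbb R^d$ and holds a list $\hat E$ of at most $m$ vectors. If $E$ is the list of inputs so far, then*
$$|\hat E(z)-E(z)|\le\eta E(z)+\delta\sum_iE(\mathbf e_i)|z_i|^r\qquad\forall z. \tag{6}$$

**Proof.** It suffices to obtain (6) with $cd\delta$ in place of $\delta$. Put $g_i=E(\mathbf e_i)$ and $\Box(z)=\sum_ig_i|z_i|^r$.

*Scales.* Store the $g_i$ and scales $s_i$, initially zero. When an input makes $g_i>s_i$, set $s_i=g_i/\delta$ and start a new *$i$-period* with that input. Thus $g_i\le s_i\le g_i/\delta$. An input is *$i$-stale* if it precedes the last two $i$-periods. The $i$-stale inputs satisfy
$$\sum|a_i|^r\le\delta g_i. \tag{7}$$

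*Splitting.* For a new input $a$, sort the numbers $\omega_i=|a_i|^r/s_i$ with $a_i\ne0$. Cut wherever two consecutive ones have ratio above $\delta^{-2}$. Replace $a$ by its restrictions to the resulting groups of coordinates.

Comparison with the piece that contains the largest $|a_iz_i|$ shows that the value at $z$ changes by at most
$$2\sum_{(i,k):\,\omega_k<\delta^2\omega_i}\min(|a_iz_i|^r,|a_kz_k|^r).$$
Fix $(i,k)$ and sum over the inputs. By (7), the $i$-stale ones contribute at most $\delta g_i|z_i|^r$. The others have $\sum\omega_i\le2$, so they contribute at most $2\delta^2s_k|z_k|^r\le2\delta g_k|z_k|^r$. The total splitting error is at most $6d\delta\,\Box$.

*Rounding.* Write each piece as $w^{1/r}S\tilde a$, where $S=\operatorname{diag}(s_i^{1/r})$, the vector $\tilde a$ has the same support, and its least nonzero modulus is $\delta^{-1/r}$. Round $\tilde a$ toward zero. The result lies in $A$ for $b=\lceil(2d/r)\log_2(1/\delta)\rceil$. The total rounding error is at most $\delta\,\Box$.

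*Storage.* Group the inputs according to whether, for each $i$, they are in the current $i$-period, in the previous one, or $i$-stale. There are at most $2d+1$ groups. Each has one matrix $S$ and one pool, which receives weight $w$ at $\tilde a$ for each of its pieces.

When a group becomes $i$-stale, set its entry $S_{ii}$ to zero. When two groups merge, their matrices agree and we add their pools. Reduce all pools after each input, using Lemma 3 with accuracy $\eta'=\eta/(4d(b+2))$. The list $\hat E$ consists of all stored vectors $w^{1/r}S\tilde a$.

*Storage error.* Consider the sums over the stored points
$$\Phi_\pm(z)=\sum(1\pm\eta')^{-\operatorname{level}(\tilde a)}\,w\,|\tilde a^\top Sz|^r.$$
They satisfy $(1-\eta)\Phi_-\le\hat E\le(1+\eta)\Phi_+$. By (4), reduction cannot increase $\Phi_+$ or decrease $\Phi_-$. A new piece adds at most its own value to $\Phi_+$, and at least its own value to $\Phi_-$.

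It remains to account for the zeroing of $S_{ii}$. Until they become $i$-stale, the groups of one $i$-period merge only with each other. Apply the bound on $\Phi_+$ to them at $z=\mathbf e_i$. With (7), this shows that the erased $i$th coordinates have total $r$th power at most $2\delta g_i$. All erasures together therefore change $\Phi_\pm$ by at most $4\delta\,\Box$. Adding the three errors proves (6). ∎

We now remove the dependence on the axes. Let $X_t$ be the list of the first $t$ inputs. A *skeleton with constants $K,H$* is a sequence of lists $G_t$ of labelled vectors, of bounded size. Each label keeps its vector and is present during a single interval of time. If $\bar G_t$ lists all labels that have appeared up to time $t$, we require
$$X_t\le KG_t,\qquad \bar G_t\le HX_t. \tag{8}$$

**Lemma 5.** *Let $\varepsilon\in(0,1)$. There is a recursion of dimension at most $cD^c\varepsilon^{-2}\ln^c(2/\varepsilon)$ that receives arbitrary vectors of $\mathbb R^D$ and holds a skeleton and a list $\hat X_t$ with*
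$$|\hat X_t-X_t|\le\varepsilon X_t\qquad\forall t.$$
*The constants of the skeleton depend only on $r,D,\varepsilon$.*

We call this recursion an *accumulator*.

**Proof.** Put $\eta=\varepsilon/(16D)$. For a small $\delta$, take $m$ from Lemma 4 in dimension $D$. Let $J$ be the least integer with $2^J>(4/\delta)^{D/r}$, and put $N=2DJ(m+1)$.

Every requirement on $\delta$ below follows from an inequality $\delta N^{cD^2}\le\eta$. Since $N\le c(D\ln(1/\delta))^c\eta^{-2}$, this holds when $\ln(1/\delta)$ is a sufficiently large multiple of $D^2\ln(D/\eta)$.

By induction on $d\le D$, we construct a recursion $\mathcal A_d$ for inputs in $\mathbb R^d$. It has accuracy $8d\eta\le\frac12$, and a skeleton of size at most $dN/D$ with constants $K_d=(6N^3)^d$ and $H_d=6^d$. The case $d=0$ is trivial. For $d\ge1$, write $K=K_{d-1}$, $H=H_{d-1}$ and $M=2N^3K$.

The inputs are cut into consecutive segments, and each completed segment is replaced by a short list called a *block*. Old blocks are projected onto a hyperplane and passed to one copy of $\mathcal A_{d-1}$. Let $U$ be the list of all blocks formed so far; it is not stored. The skeleton $G$ changes only when a block is formed. Steps 1–3 maintain
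$$U\le2KG,\qquad\bar G\le3HU. \tag{9}$$

*Step 1: forming a block.* At the start of a segment, choose in $G$ a basis $\mathcal F$ of its span with maximal volume (a barycentric spanner [18]). Choose dual vectors $z_g$, $g\in\mathcal F$. Cramer's rule and (9) give
$$U(z_g)\le2KN. \tag{10}$$
Apply Lemma 4 to the coordinates of the inputs in this basis. Let $E$ be the inputs so treated, and $\hat E$ the output mapped back to $\mathbb R^d$.

End the segment at the first input $a$ that lies outside the span, or that would make $\sum_gE(z_g)>M$. The new block is $\hat E+\{a\}$.

For a list $X$, define the symmetric convex set
$$Z(X)=\{u:|u^\top z|^r\le X(z)\ \ \forall z\}.$$
It contains the vectors of $X$ and lies in their span. We claim that the new block contains a vector
$$u\notin2d\,Z(U), \tag{11}$$
where $U$ consists of the earlier blocks. If $a$ is outside the span, take $u=a$. Otherwise, (6) gives $\hat E(z_g)\ge E(z_g)/2$. Some $u$ in the block and some $g$ then satisfy
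$$|u^\top z_g|^r>\frac{M}{2d(m+1)}\ge2d\cdot2KN,$$
and (10) gives (11).

*Step 2: retiring old blocks.* Group the blocks into consecutive batches $B_1,B_2,\dots$ of $J$ blocks each, and put $W_i=B_1+\dots+B_i$. Batch $i$ is retired when batch $i+1$ is complete.

Store an injective linear map $\iota:\mathbb R^{d-1}\to\mathbb R^d$. Let $C$ and $\hat C$ be the images under $\iota$ of the input and output lists of $\mathcal A_{d-1}$, so that $C/2\le\hat C\le3C/2$. We show that, after batch $i$ is retired,
$$|C-W_i|\le2\delta\sum_{l\le i}(B_l+B_{l+1})\le4\delta W_{i+1}. \tag{12}$$

First, some $u\in B_{i+1}$ lies outside $(4/\delta)^{1/r}Z(W_i)$. Suppose not. Starting from $Z(W_i)$, adjoin the $J$ vectors given by (11) one at a time, taking symmetric convex hulls. The span does not change. By (11), each new vector has a coefficient of modulus above $2$ in a basis of maximal volume of the previous hull. The maximal volume therefore doubles $J$ times. But it can grow by at most $(4/\delta)^{d/r}<2^J$, a contradiction.

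By (12) for $i-1$, we have $\hat C+B_i\le4W_i$. The recursion can thus choose $u\in B_{i+1}$ and $\zeta$ with
$$u^\top\zeta=1,\qquad(\hat C+B_i)(\zeta)\le\delta.$$
It follows that $(C+B_i)(\zeta)\le2\delta$.

If $B_i$ lies in the range of $\iota$, put $P=I$. Otherwise put
$$P=I-\frac{u'\zeta^\top}{u'^\top\zeta}.$$
Here $u'=u$ if $u$ is outside the range of $\iota$. If $u$ is inside, take $u'=u\pm a$, with $a\in B_i$ outside the range and the sign chosen so that $|u'^\top\zeta|\ge1$. In all cases $P\iota$ is injective and its range contains $PB_i$.

Replace $\iota$ by $P\iota$, feed the preimages of $PB_i$ to $\mathcal A_{d-1}$, and discard $B_i$. The new $C$ is the image under $P$ of the old $C+B_i$, and
$$\sum_{a\in C+B_i}|(Pa-a)^\top z|^r\le2\delta\,(B_i+B_{i+1})(z). \tag{13}$$
This proves (12).

*Step 3: the skeleton.* Let $G$ contain the vectors of all unretired blocks. For each current label $g$ of $\mathcal A_{d-1}$, let it also contain $\iota g$, computed with the map $\iota$ in force when $g$ appeared. Then $|G|\le dN/D$.

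By (8) for $\mathcal A_{d-1}$, each projection displaces the images of all its past and present labels by at most $H$ times the bound in (13). The frozen images therefore differ from the current ones by at most $4\delta HU$ in total. Together with (12), this gives
$$\bar G\le U+HC+4\delta HU\le3HU,\qquad U\le KG+8\delta KHU.$$
Since $16\delta KH\le1$, the inequalities (9) are restored.

*Step 4: each label has bounded total use.* For a segment $j$ with basis $\mathcal F_j$ and for $g\in\mathcal F_j$, put $\sigma_j(g)=E(z_g)\le M$ and $\hat\sigma_j(g)=\hat E(z_g)$. These two numbers agree within a factor $2$. We claim that
$$\sum_j\sigma_j(g)\le N^{cD^2}\qquad\text{for every label }g. \tag{14}$$

Fix a finite horizon and order the labels by appearance, breaking ties in a fixed way. Let $\kappa_s$ be the largest value of the sum in (14) when it is restricted to segments in which at most $s$ members of $\mathcal F_j$ are younger than $g$. Put $\kappa_{-1}=0$.

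Fix $g$. The members of $\mathcal F_j$ older than $g$ were all present when $g$ appeared. Their set $O$ therefore takes at most $(N+1)^d$ values. Fix $O$ as well, and let $z$ be the dual vector of $g$ in the last segment concerned. Then $g^\top z=1$, and $z$ annihilates $O$.

In every earlier segment concerned, a vector $a=\sum_{g'}\alpha_{g'}g'$ of $\hat E$ thus satisfies
$$\alpha_g=a^\top z-\sum_{g'\text{ younger than }g}\alpha_{g'}\,g'^\top z.$$
Take $r$th powers of the moduli and sum. With $U$ and $\bar G$ evaluated at the start of the last segment, (9) and (10) give
$$\sum_{\text{earlier }j}\hat\sigma_j(g)\le U(z)+2\kappa_{s-1}\bar G(z)\le2KN(1+6H\kappa_{s-1}).$$
Consequently
$$\kappa_s\le(N+1)^d\big[M+4KN(1+6H\kappa_{s-1})\big].$$
Iterating up to $s=d-1$ proves (14).

*Step 5: accuracy.* Sum (6) over all segments, and let $\hat E$ now refer to the unfinished one. By (14) and (9),
$$|U+\hat E-X_t|\le\eta X_t+\delta N^{cD^2}\bar G\le\eta X_t+\eta U. \tag{15}$$
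Hence $U\le(1+3\eta)X_t\le2X_t$, and so $\bar G\le H_dX_t$.

Applied at the end of the last completed segment, (15) bounds the inputs of all completed segments by $2U$. Those of the unfinished segment are bounded by $MG$. Thus $X_t\le(4K+M)G\le K_dG$.

Finally, let $\hat X_t$ consist of $\hat C$, the unretired blocks and $\hat E$. By (12) and (15),
$$|\hat X_t-X_t|\le3\eta X_t+4\delta U+8(d-1)\eta\,C\le8d\eta X_t.$$
This completes the induction. The $D$ stages together store $O(D^2N)$ real numbers. ∎

### 3.3 From powers to balanced losses

For a nonhomogeneous loss, the arrival times of the inputs $a_1,a_2,\dots$ also matter. We retain them by pruning snapshots, in the manner of smooth histograms [19].

**Lemma 6.** *Let $0<\gamma\le1/20$, and run an accumulator with accuracy $\gamma/5$. A recursion can keep a set $\mathcal T$ of at most $4D/\gamma+2$ times, containing $0$ and $t$, together with $\hat X_j$ and $a_j$ for $j\in\mathcal T$. If $j(k)$ is the last element of $\mathcal T$ not exceeding $k\le t$, then*
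$$|\hat X_{j(k)}-X_k|\le3\gamma X_t,\qquad\text{and}\qquad|a_k^\top z|^r\le2\gamma X_t(z)\ \text{ if }k\notin\mathcal T. \tag{16}$$

**Proof.** Insert each new time in $\mathcal T$. While three consecutive elements $i<j<l$ satisfy $\hat X_l-\hat X_i\le\gamma\hat X_t$, delete $j$. After a deletion, $X_l-X_i\le2\gamma X_t$, and this remains true as $t$ grows. This proves (16).

When no deletion is possible, each consecutive triple admits a $z$ with $(X_l-X_i)(z)>\gamma X_t(z)/2$. The bound on $|\mathcal T|$ then follows from the classical inequality
$$\sum_{a\in X}\ \sup_{X(z)>0}\frac{|a^\top z|^r}{X(z)}\le D.$$
We recall its proof by Lewis's method [20]. Discard zero vectors and restrict to the span, of dimension $d\le D$. Minimize $\sum\|a\|_Q^r$ over positive definite $Q$ of determinant one, where $\|a\|_Q^2=a^\top Qa$. At a minimizer, $\sum\|a\|_Q^{r-2}aa^\top=\mu Q^{-1}$, with $\mu d=\sum\|a\|_Q^r$. For $z^\top Q^{-1}z=1$ we have $|a^\top z|\le\|a\|_Q$, and hence $X(z)\ge\mu$. Summing gives the inequality. ∎

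Call $\Lambda:\mathbb R_+\to[1,\infty)$ *moderate* if it is tame, continuous and nondecreasing, and if $\Lambda(su)\le cs^\nu\Lambda(u)$ for all $s\ge1$ and some constants $c,\nu$.

**Lemma 7.** *For moderate $\Lambda$, a recursion can hold a list whose value is $\asymp\sum_{k\le t}|a_k^\top z|^r\Lambda(t-k)$.*

**Proof.** Denote this sum by $B$. Run an accumulator with skeleton constants $K,H$. Define the *age* of a label as the time from its appearance to its latest presence, and put
$$\tilde B=\sum_{g\in\bar G_t}|g^\top z|^r\Lambda(\operatorname{age}g).$$
To track $\tilde B$ within a constant factor, feed $\Lambda(\operatorname{age}g)^{1/r}g$ to a second accumulator when $g$ disappears, and add the current labels directly. Since $\bar G_k\le HX_k$ for all $k$, summation by parts gives $\tilde B\le HB$.

For the converse, fix $z$, and put $\Gamma_k=\bar G_k(z)$ and $\sigma=1/(2KH)$. Cut the times $k\le t$ with $\Gamma_k>0$ greedily into intervals $I_1,I_2,\dots$, on each of which $\Gamma_k$ grows by a factor at most $1+\sigma$. Let $b_i$ be the first time in $I_i$. Then $\Gamma_{b_{i+1}}>(1+\sigma)\Gamma_{b_i}$.

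The inputs in $I_j$ contribute at most $2K\Gamma_{b_j}$ to $X_t(z)$. Also $t-b_j\le2\max_{i\ge j}(i-j+1)^2|I_i|$. Therefore
$$B\le c\sum_j\Gamma_{b_j}\sum_{i\ge j}(i-j+1)^{2\nu}\Lambda(|I_i|)\le c'\sum_i\Gamma_{b_i}\Lambda(|I_i|). \tag{17}$$

By (8), $G_k(z)\ge2\sigma\Gamma_k$. The labels present throughout $I_i$ thus contribute at least $\sigma\Gamma_{b_i}$ to $\Gamma_t$, and they have age at least $|I_i|-1$. Choose $i_0$ with $(1+\sigma)^{1-i_0}\le\sigma/2$, and omit the labels that appeared by the end of $I_{i-i_0}$. The others still contribute at least $\sigma\Gamma_{b_i}/2$, and each label is now counted for at most $i_0$ values of $i$. The last sum in (17) is therefore at most a constant times $\tilde B$. ∎

**Lemma 8.** *If $\psi$ is balanced, there are a recursion and a tame function $\hat V$ with $\hat V(s_t,\theta)\asymp V_t(\theta)$. If moreover $L_\pm$ are bounded, then for every $\varepsilon>0$ one can achieve $|\hat V(s_t,\theta)-V_t(\theta)|\le\varepsilon V_t(\theta)$. The dimension is then polynomial in $n$ for fixed $\psi,\lambda,\varepsilon$.*

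**Proof.** *Reduction to one exponent.* Let $\phi_-$ and $\phi_+$ be the two expressions in (2), extended to all $e\ne0$. If $p<q$, then $\psi/(\phi_-+\phi_+)$ tends to $1$ at zero and at infinity. We split $\psi$ into the two terms $\phi_\pm\psi/(\phi_-+\phi_+)$ and treat them separately. If $p=q$, we do not split.

By T1 and Definition 2, each $L_\pm$ has a finite index and either has a finite positive limit or eventually increases to infinity. Renaming the exponent, it therefore suffices to treat a loss
$$|e|^pL(\ln|e|^p),\qquad L(u)\asymp\Lambda(|u|),$$
with $L$ tame and continuous and $\Lambda$ moderate. If $L_\pm$ are bounded, $L$ has finite positive limits at $\pm\infty$. The prior term of (1) is evaluated exactly.

Put $l=\lceil p\rceil$, $r=p/l$, $D=(n+1)^l$, and
$$a_k=\lambda^{-k/r}(y_k,-x_k)^{\otimes l},\qquad z=(1,\theta)^{\otimes l}. \tag{18}$$
Then $m_k:=|a_k^\top z|^r=\lambda^{-k}|y_k-x_k^\top\theta|^p$. Apply Lemma 6, and write $T=X_t(z)$ and $\hat T=\hat X_t(z)$. If $\hat T=0$, all residuals vanish. Otherwise set
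$$\tau=\ln(1/\lambda),\qquad u_k=\ln\hat T-\tau k,\qquad\pi_k=m_k/\hat T.$$
The data term of $\lambda^{-t}V_t(\theta)$ is
$$W=\sum_km_kL(u_k+\ln\pi_k),$$
where terms with $m_k=0$ are zero. The $u_k$ form an arithmetic progression, which is what limits the effect of the terms $\ln\pi_k$.

*Bounded $L$.* Let $j^-$ denote the predecessor of $j$ in $\mathcal T$, and define
$$\hat W=\sum_{j\in\mathcal T\setminus\{0\}}\Big[(\hat X_j-\hat X_{j^-})(z)\,L(u_j)+m_j\big(L(u_j+\ln\pi_j)-L(u_j)\big)\Big].$$
By T1, $L$ has finite total variation $\operatorname{Var}L$. Summation by parts and (16) give
$$|\hat W-W|\le3\gamma T(\sup L+\operatorname{Var}L)+\sum_{k\notin\mathcal T}m_k\,|L(u_k+\ln\pi_k)-L(u_k)|.$$

Given $\varepsilon'>0$, choose $R$ such that $L$ oscillates by at most $\varepsilon'$ on each of $(-\infty,-R]$ and $[R,\infty)$. For $k\notin\mathcal T$ we have $\pi_k\le3\gamma<1$. The terms with $u_k\le-R$ or $u_k+\ln\pi_k\ge R$ thus contribute at most $\varepsilon'T$.

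Every other term has $u_k>-R$ and $\pi_k\le\sqrt{3\gamma}\exp((R-u_k)/2)$. These $\pi_k$ sum to at most $\sqrt{3\gamma}\exp(R)/(1-\sqrt\lambda)$. Since $W\ge T\inf L$, choosing $\varepsilon'$ and then $\gamma$ small gives $|\hat W-W|\le\varepsilon W$. The choice of $\gamma$ does not depend on $n$, so the dimension is polynomial in $n$.

*General $L$.* Take $\gamma=1/20$, and put $\Sigma(u)=\sum_km_k\Lambda(|u-k|)$ and $k_*=\tau^{-1}\ln\hat T$. We first show that $W\asymp\Sigma(k_*)$, by comparing
$$\sum_k\pi_k\Lambda(|u_k+\ln\pi_k|)\qquad\text{and}\qquad\sum_k\pi_k\Lambda(|u_k|).$$
Terms with $|\ln\pi_k|\le1+|u_k|/2$ are comparable. For any other $k$, both terms are at most $c\sqrt{\pi_k}\le c\exp(-|u_k|/4)$, and these bounds have a bounded sum. Both sums are at least $1/2$, so they are comparable. As $u_k=\tau(k_*-k)$, the claim follows.

Let $j$ be the first element of $\mathcal T$ with $\hat X_j(z)\ge\hat T/2$. By (16), both $\sum_{k\le j}m_k$ and $\sum_{k\ge j}m_k$ are at least $T/3$. Hence $\Sigma(k_*)\ge T\Lambda(|k_*-j|)/3$. Using $\Lambda(u+u')\le c(\Lambda(u)+\Lambda(u'))$, we obtain
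$$W\asymp\hat T\Lambda(|k_*-j|)+\sum_{k\le j}m_k\Lambda(j-k)+\sum_{k>j}m_k\Lambda(k-j).$$

When a time $j$ enters $\mathcal T$, store with it the current list of Lemma 7. Also start an accumulator for the later inputs $\Lambda(k-j)^{1/r}a_k$. Discard both when $j$ is deleted. They supply the two sums within constant factors, and $|\mathcal T|$ is bounded. ∎

### 3.4 Main result

**Theorem 9.** *Let $\psi$ and $\psi_0$ be tame, continuous and satisfy A1–A4. Let $n\ge1$ and $0<\lambda<1$.*

*(a) A $\rho$-optimal recursion exists for some finite $\rho$ if and only if $\psi$ is balanced. Necessity holds even for data bounded by one.*

*(b) If $\psi$ is balanced and $L_\pm$ are bounded, a $(1+\varepsilon)$-optimal recursion exists for every $\varepsilon>0$. For fixed $\psi,\lambda,\varepsilon$, its dimension is polynomial in $n$.*

*(c) If $\psi(e)=|e|^p$ with $p>0$, and $\varepsilon\in(0,1)$, the dimension can be taken at most $cn^c\varepsilon^{-2}\ln^c(2/\varepsilon)$, where $c$ depends only on $p$. In this case $\lambda=1$ is also allowed.*

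**Proof.** Necessity in (a) is Lemma 2. For sufficiency and for (b), take $\hat V$ from Lemma 8. For (c), feed the vectors (18) to a single accumulator, and put $\hat V=\lambda^t\big(\hat X_t(z)+\psi_0(\theta-\hat\theta_0)\big)$.

In each case $c_1V_t\le\hat V(s_t,\cdot)\le c_2V_t$ for positive constants $c_1,c_2$. Use T2 to select $\tilde\theta_t$ with
$$\hat V(s_t,\tilde\theta_t)\le(1+\varepsilon')\inf_\theta\hat V(s_t,\theta).$$
Such a point exists even when the infimum is zero, because $V_t$ attains its minimum. The recursion is $(1+\varepsilon')c_2/c_1$-optimal. In (b) and (c), take $\varepsilon'$ and the relative accuracy of $\hat V$ equal to $\min(\varepsilon,1)/5$. ∎

These recursions inherit the stability property of [1].

**Corollary 10.** *Suppose that the regressors are persistently exciting, in the sense that $\sum_{k=t+1}^{t+T}\psi(x_k^\top\theta)\ge\beta(\|\theta\|)$ for all $t,\theta$, with a fixed $T$ and $\beta\in\mathcal K_\infty$. Then there is $\xi\in\mathcal K_\infty$ such that every $\rho$-optimal recursion satisfies*
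$$\|\tilde\theta_t-\theta^\circ\|\le\xi^{-1}\Big((1+\rho)\Big[\lambda^t\psi_0(\hat\theta_0-\theta^\circ)+\sum_{k=1}^t\lambda^{t-k}\psi(v_k)\Big]\Big).$$

**Proof.** The argument is that of [1]. Put $\Delta=\tilde\theta_t-\theta^\circ$. By A2 and A3,
$$(1+\rho)V_t(\theta^\circ)\ge V_t(\tilde\theta_t)+V_t(\theta^\circ)\ge\alpha\Big[\sum_{k=1}^t\lambda^{t-k}\psi(x_k^\top\Delta)+\lambda^t\psi_0(\Delta)\Big].$$
Keep the last $T$ terms of the sum if $t\ge T$, and the prior term otherwise. By excitation and A4, the right side is at least $\xi(\|\Delta\|)$ for a fixed $\xi\in\mathcal K_\infty$. ∎

**Example 1.** The losses $|e|^p$, $|e|+e^2$ and $\max(|e|,e^2)$ can be realized to any accuracy. The Huber loss, $\sqrt{1+e^2}-1$ and $\ln\cosh e$ have $p=2$ and $q=1$, so they admit no finite factor. Logarithmic terms can decide the outcome. The loss $|e|\ln(2+|e|)$ violates the third condition of Definition 2, whereas $|e|(2+|\ln|e||)$ is balanced.

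## 4 Conclusion

Among tame losses satisfying A1–A4, the balanced ones are exactly those whose optimal identifier can be followed, within a constant factor, by a tame finite-dimensional recursion. For losses with pure power behavior at zero and infinity, either every factor $1+\varepsilon$ is possible or no finite factor is.

The impossibility proof uses poorly exciting data of unbounded dynamic range, so it does not exclude good Huber recursions on restricted data. Two questions are left open: whether the factor can approach one when a balanced loss has an unbounded $L_\pm$, and whether the updates can be made computationally efficient.
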